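# ALMOST EVERY FINITE NONHOMOGENEOUS MARKOV DECISION PROCESS WITH STATIONARY ERGODIC DATA IS WELL-POSED AT ALL BUT COUNTABLY MANY DISCOUNT FACTORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An infinite horizon nonhomogeneous Markov decision process (MDP) is *well-posed* when finitely many periods of its data determine an optimal first policy. General results guaranteeing this assume that the policy is unique, while algorithms that allow ties take well-posedness as a hypothesis. We prove that the hypothesis almost always holds. Suppose that states and decisions are finite in number and rewards are bounded. If the data follow any stationary ergodic law, then for all but countably many discount factors almost every instance is well-posed relative to the support of the law. No monotonicity is needed, and ties may have positive probability. An algorithm which is given one integer, at most the number of states, finds a forecast horizon and all optimal first policies. For an arbitrary deterministic data sequence and all but countably many discount factors, the same algorithm with a suitable integer finds the optimal policies of all but finitely many periods. The exceptions cannot be removed: every countable set of discount factors is exceptional for some stationary ergodic law. For independent, identically distributed data from a finite rational set, however, at most finitely many rational discount factors are exceptional.

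*Mathematics Subject Classification.* Primary 90C40; Secondary 90C39, 37A50.

*Key words and phrases.* Nonhomogeneous Markov decision process, forecast horizon, well-posed problem, multiple optima.

## 1. Introduction and Preliminaries

A nonhomogeneous infinite horizon MDP has infinitely many data, of which a planner can consult only finitely many before acting. Exact planning therefore requires a *forecast horizon*, a period beyond which no admissible data can upset the optimality of some first policy. Cheevaprawatdomrong, Schochetman, Smith and Garcia (2007) call a problem with such a horizon well-posed. Under lattice, monotonicity and concavity assumptions, they give an algorithm which solves every well-posed problem. Their result invites two questions. How often is a problem well-posed? And can forecast horizons be found, in the presence of ties, without special structure?

In this paper we answer both questions for discounted problems with $s$ states, finitely many decisions and bounded rewards.

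1. If an instance is drawn from a stationary ergodic law, then for all but countably many discount factors it is almost surely well-posed relative to the support of the law. A forecast horizon is found by an algorithm whose only information about the law is one integer $m\le s$ (Theorem 5.4).
2. For *every* instance and all but countably many discount factors, the same algorithm, with a suitable $m$, finds the optimal policies of all but finitely many periods (Theorem 5.2).
3. If the period data are independent and identically distributed on a finite set with rational entries, then almost sure well-posedness holds at all but finitely many rational discount factors (Theorem 6.1).
4. The word "countably" in the first result cannot be improved, even with three states (Theorem 7.2).

Probability serves here only to say which instances are typical. Each instance is an ordinary nonhomogeneous MDP, and a forecast horizon must withstand every admissible continuation of its data.

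Most earlier work starts from a unique optimal first decision. In that case forecast horizons exist, and eliminating inferior decisions discovers them; see Bès and Lasserre (1986), Bès and Sethi (1988), Hernández-Lerma and Lasserre (1988), and the survey of Chand et al (2002). Hopp (1989) and Bean et al (1992) test a decision against a whole set of salvage vectors, and Neustroev et al (2019) give a stopping rule for unbounded rewards. Lortz et al (2015) characterize finite detection of an optimal first decision in a broad framework. As far as we know, there has been no general theorem asserting that problems with ties are usually well-posed.

The idea of discarding a small set of discount factors goes back to Bean and Smith (1984). They obtain uniqueness for almost all interest rates when optimal strategies are eventually cyclic. Ryan and Bean (1989) show that multiple optima cannot be ruled out in general, and resolve them by perturbing costs. We do not try to remove ties. We show that, outside countably many discount factors, tied strategies eventually earn the same expected reward in each period. A dimension argument then shows that a finite stretch of data can force such a tie to persist. Our use of the linear span of a reward stream is borrowed from equivalence testing for weighted automata (Schützenberger (1961), Tzeng (1992)). Section 6 uses the familiar device of passing to a $p$-adic absolute value to obtain expansion, as in Tits (1972).

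Section 2 sets up the model. Section 3 describes the ties which survive at a typical discount factor, and section 4 introduces the rank of a forecast. Section 5 contains the algorithm and the main theorems. Section 6 treats rational discount factors. Section 7 applies the theory to asset selling and proves that the exceptional set is necessary.

### An Asset Problem with Persistent Ties

In period 1 an owner places an asset, irrevocably, in market $a$ or market $b$. Each later period is of one of four types. In type $\mathsf A$, only market $a$ pays a unit rent. In type $\mathsf B$, only market $b$ does. In type $\mathsf O$, neither does. In type $\mathsf X$, the asset is exchanged for a perpetuity. The perpetuity pays $1/2$ per period in market $a$. In market $b$, a fair coin decides whether it pays $0$ or $1$.

The forecast $\mathsf{OOO}\cdots$ is not well-posed, since an arbitrarily late $\mathsf A$ or $\mathsf B$ decides the choice. Now let the types be independent and equally likely. With probability $1/3$, the first type other than $\mathsf O$ is $\mathsf X$, and then the markets tie at *every* discount factor. Such an instance is well-posed. Yet a rule which lets salvage values vary independently across states never certifies it, because moving the salvage value of the middle perpetuity up or down reverses the decision. The tie is protected by a linear relation among the values of the three perpetuities.

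Here that relation can be seen at a glance. In general, a tie may involve infinitely many later decisions, themselves tied. Our task is to show that a finite linear certificate nevertheless exists.

## 2. Problem Formulation and Assumptions

Let $S=\{1,\dots,s\}$ be the state space, let $D_i$ be the finite non-empty decision set of state $i$, and let $D=D_1\times\dots\times D_s$ be the set of *policies*. A *period forecast* $(P,r)$ assigns to each $d\in D$ a stochastic $s\times s$ matrix $P(d)$ and a reward vector $r(d)\in\mathbb R^s$, whose $i$th rows depend only on $d_i$. We write $\|\cdot\|$ for the supremum norm. Our one standing assumption is a known bound on rewards, which we normalize.

**Assumption 1.** Every period forecast satisfies $\|r(d)\|\le1$ for all $d\in D$.

Let $\Theta$ be the compact set of all period forecasts. A *forecast* is a sequence $\phi=(\phi_n)_{n\ge1}\in\Theta^\infty$, with $\phi_n=(P_n,r_n)$. We give $\Theta^\infty$ the product topology and write $\phi^{(n)}=(\phi_n,\phi_{n+1},\dots)$.

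Fix a discount factor $0<\alpha<1$ and put $M=1/(1-\alpha)$. The optimal values $v_n=v_n(\phi)$ satisfy $\|v_n\|\le M$ and, component-wise,

$$v_n=\max_{d\in D}\{r_n(d)+\alpha P_n(d)v_{n+1}\}.\tag{2.1}$$

Let $\Omega_n(\phi)$ be the non-empty set of policies attaining this maximum in every component. Then $v_n(\phi)=v_1(\phi^{(n)})$ and $\Omega_n(\phi)=\Omega_1(\phi^{(n)})$. As a uniform limit of finite horizon values, $v_n$ is continuous in $\phi$. Hence each set $\{\phi:d\in\Omega_n(\phi)\}$ is closed.

A strategy $\pi\in D^\infty$ is *strongly optimal* if $\pi_n\in\Omega_n(\phi)$ for all $n$. The strongly optimal strategies of $\phi^{(n)}$ are exactly the tails of those of $\phi$. For $n\le k$ put

$$Q_{n,k}(\pi)=P_n(\pi_n)\cdots P_{k-1}(\pi_{k-1}),\qquad x_{n,k}(\pi)=Q_{n,k}(\pi)\,r_k(\pi_k),$$

where $Q_{n,n}=I$. We call $(x_{n,k}(\pi))_{k\ge n}$ the *reward stream* of $\pi$ from period $n$. If $\pi$ is strongly optimal and $N\ge n$, then

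$$v_n=\sum_{k=n}^N\alpha^{k-n}x_{n,k}(\pi)+\alpha^{N+1-n}Q_{n,N+1}(\pi)v_{N+1}=\sum_{k=n}^\infty\alpha^{k-n}x_{n,k}(\pi).\tag{2.2}$$

A *class* is a non-empty set $\Phi\subseteq\Theta^\infty$ such that $\phi\in\Phi$ implies $\phi^{(2)}\in\Phi$. The main example is $F^\infty$, where $F\subseteq\Theta$. Let $\Phi^N(\phi)$ be the set of members of $\Phi$ which agree with $\phi$ through period $N$. The next definition is that of Cheevaprawatdomrong et al (2007).

**Definition (forecast horizon, well-posedness).** *A period $N$ is a forecast horizon for $\phi\in\Phi$ if some policy belongs to $\Omega_1(\psi)$ for all $\psi\in\Phi^N(\phi)$. If one exists, $\phi$ is well-posed in $\Phi$.*

We shall use the standard elimination test. Put $v^N_{N+1}=0$ and compute $v^N_N,\dots,v^N_1$ by (2.1). For $n\le N$, the *surviving policies* are the members of

$$\Omega_n^N=\{d\in D:\ \|v_n^N-r_n(d)-\alpha P_n(d)v^N_{n+1}\|\le2M\alpha^{N+1-n}\}.$$

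This set is determined by $\alpha$ and $\phi_1,\dots,\phi_N$, and is a product of subsets of the $D_i$.

**2.1 Lemma.** *(i) If $\psi$ agrees with $\phi$ through period $N$, then $\Omega_n(\psi)\subseteq\Omega_n^N$ for all $n\le N$.*

*(ii) For each $n$, we have $\Omega_n^N=\Omega_n(\phi)$ for all large $N$.*

**Proof.** Put $\varepsilon=M\alpha^{N+1-n}$. By contraction, $\|v_n(\psi)-v_n^N\|\le\varepsilon$ and $\alpha\|v_{n+1}(\psi)-v_{n+1}^N\|\le\varepsilon$. So the deficit $v_n(\psi)-r_n(d)-\alpha P_n(d)v_{n+1}(\psi)$ is within $2\varepsilon$ of its $N$-horizon version, which gives (i). It also shows that a survivor has deficit at most $4\varepsilon$ under $\phi$. Since $D$ is finite, (ii) follows. $\square$

## 3. Reward Streams of Optimal Strategies

Two strategies may tie because their reward streams coincide, or because different streams have the same discounted sum. In this section we show that ties of the second kind are rare.

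**Definition (rigidity).** *A forecast is rigid at $\alpha$ if, for all $n\le k$, the vector $x_{n,k}(\pi)$ is the same for all strongly optimal $\pi$.*

Call $k$ a *splitting period* if there are $n\le k$, $i\in S$ and strongly optimal $\pi,\sigma$ such that the $i$th components of $x_{n,j}(\pi)$ and $x_{n,j}(\sigma)$ agree for $n\le j<k$ and differ for $j=k$. If there is no splitting period $k\ge n_0$, then $\phi^{(n_0)}$ is rigid.

There may be uncountably many strategies which are optimal at some discount factor, so we cannot simply discard the roots of all differences of reward streams. We shall instead eliminate the infinite tail by linear algebra.

A *pattern* $\kappa$ consists of a horizon $N$ and, for each $a=1,\dots,s$, a period $n_a\le N$, a state $i_a$, and two sequences $\pi^a,\sigma^a\in D^N$. There are countably many patterns. Given $\phi$ and $\kappa$, let $\ell_a$ be row $i_a$ of $Q_{n_a,N+1}(\pi^a)-Q_{n_a,N+1}(\sigma^a)$, and put

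$$f_a(t)=\sum_{j=n_a}^N t^j\,[x_{n_a,j}(\pi^a)-x_{n_a,j}(\sigma^a)]_{i_a},\qquad C=\Big\{c\in\mathbb R^s:\sum_a c_a\ell_a=0\Big\}.$$

Let $h_\kappa(\phi;t)$ be the squared Euclidean length of the orthogonal projection of $(f_1(t),\dots,f_s(t))$ onto $C$. This is a polynomial in $t$ of degree at most $2N$. Its coefficients are Borel functions of $\phi_1,\dots,\phi_N$. They do not involve $\alpha$, and they are rational if the data are rational. Define the countable set

$$Z(\phi)=\{t\in(0,1):\ h_\kappa(\phi;t)=0\text{ for some }\kappa\text{ with }h_\kappa(\phi;\cdot)\not\equiv0\}.$$

**3.1 Theorem.** *Let $\phi$ be any forecast and let $\alpha\notin Z(\phi)$. Then there are at most $s-1$ splitting periods. In particular, $\phi^{(n)}$ is rigid for all large $n$.*

**Proof.** Suppose $k_1<\dots<k_s$ are splitting periods. Put $N=k_s$, and let $\kappa$ be the pattern formed by their witnesses, truncated at $N$. Subtract the two instances of (2.2) belonging to $k_a$ and multiply by $\alpha^{n_a}$. This gives

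$$f_a(\alpha)+\alpha^{N+1}\ell_av_{N+1}=0,\qquad a=1,\dots,s.$$

Thus $\sum_a c_af_a(\alpha)=0$ for all $c\in C$, that is, $h_\kappa(\phi;\alpha)=0$.

Each $\ell_a$ is a difference of probability vectors, so its entries sum to zero. The $s$ vectors $\ell_a$ are therefore linearly dependent, and $C$ contains some $c\ne0$. The lowest non-zero term of $f_a$ has degree $k_a$. These degrees are distinct, so $\sum_a c_af_a\not\equiv0$. Hence $h_\kappa(\phi;\cdot)\not\equiv0$, and $\alpha\in Z(\phi)$, a contradiction. $\square$

A Borel probability $\mu$ on $\Theta^\infty$ is *stationary* if the shift $\phi\mapsto\phi^{(2)}$ preserves it. It is *ergodic* if, in addition, shift-invariant events have probability $0$ or $1$. For fixed $\alpha$, failure of rigidity is witnessed by two finite sequences of optimal policies. So the non-rigid forecasts form a countable union of intersections of a closed set with an open set, which is a Borel set. Put

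$$E(\mu)=\{\alpha\in(0,1):\ \mu(\phi\text{ is not rigid at }\alpha)>0\}.$$

**3.2 Theorem.** *Let $\mu$ be stationary.*

*(i) The set $E(\mu)$ is countable.*

*(ii) If all data are almost surely rational, then $E(\mu)$ contains only algebraic numbers.*

*(iii) Suppose $r_n=\xi_n\bar r_n$, where the scalar price levels $\xi_n$ are independent, have no atoms, and are independent of the process $(P_n,\bar r_n)_{n\ge1}$. Then $E(\mu)$ is empty.*

**Proof.** Suppose that $\alpha\notin Z(\phi)$ almost surely. By Theorem 3.1, the probability that $\phi^{(n)}$ is rigid tends to $1$. By stationarity it does not depend on $n$. So $\alpha\notin E(\mu)$. This proves (ii).

For (i), fix a pattern $\kappa$ with horizon $N$, and consider the events

$$\{h_\kappa(\phi;\cdot)\not\equiv0,\ h_\kappa(\phi;\alpha)=0\},\qquad 0<\alpha<1.$$

No forecast belongs to more than $2N$ of them. Every finite sum of their probabilities is thus at most $2N$, so only countably many have positive probability. Taking the union over $\kappa$, we see that $\mu(\alpha\in Z(\phi))>0$ for only countably many $\alpha$.

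For (iii), let $k$ be a splitting period with witnesses $n,i,\pi,\sigma$. By (2.2) with $N=k$,

$$\xi_k\Delta+\alpha\ell v_{k+1}=0,\qquad\Delta\ne0,$$

where $\Delta=[Q_{n,k}(\pi)\bar r_k(\pi_k)-Q_{n,k}(\sigma)\bar r_k(\sigma_k)]_i$ and $\ell$ is row $i$ of $Q_{n,k+1}(\pi)-Q_{n,k+1}(\sigma)$. There are finitely many choices of $n$, $i$ and the first $k$ policies of $\pi$ and $\sigma$. For each fixed choice, $(\Delta,\ell,v_{k+1})$ is independent of $\xi_k$, so the displayed event has probability zero. $\square$

## 4. The Rank of a Forecast

Rigidity alone does not give a forecast horizon. The forecast $\mathsf{OOO}\cdots$ of section 1 is rigid, but a late change in its data produces rewards in a new direction of $\mathbb R^s$. We now measure how many directions a class permits.

**Definition (rank).** *The rank of $\phi$, at the given $\alpha$, is*

$$\operatorname{rank}\phi=\min\{\dim\operatorname{span}\{x_{1,k}(\pi):k\ge1\}:\ \pi\text{ strongly optimal for }\phi\}.$$

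*The rank of a class is the largest rank of its members.*

**4.1 Lemma.** *For each $m$, the set $\{\phi:\operatorname{rank}\phi\le m\}$ is closed.*

**Proof.** Let $\psi^j\to\phi$, and let $\pi^j$ be strongly optimal for $\psi^j$, with a stream spanning at most $m$ dimensions. Passing to a subsequence, we may assume that $\pi^j\to\pi$ in the compact space $D^\infty$. Since the sets $\{\psi:d\in\Omega_n(\psi)\}$ are closed, $\pi$ is strongly optimal for $\phi$. Each term of its stream is the limit of the corresponding terms for $(\psi^j,\pi^j)$. Linear independence is an open condition, so no $m+1$ of these terms are independent. $\square$

Lower bounds on rank can be obtained from finite data. For $k\le N$, the *$(k,N)$-sweep* of $\phi$ starts from $L_{k+1}=\{0\}$ and examines the periods $j=k,k-1,\dots,1$ in turn. Period $j$ *passes* if all $d\in\Omega_j^N$ have the same vector $r_j(d)$ and the same restriction of $P_j(d)$ to $L_{j+1}$. In that case we form the subspace

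$$L_j=\mathbb R\,r_j(d)+P_j(d)L_{j+1},$$

which is the same for all $d\in\Omega_j^N$. Otherwise the sweep is abandoned. Since $\Omega_j^N$ is a product set, the test can be made one state at a time. A sweep therefore takes a number of arithmetic operations polynomial in $N$ and $\sum_i|D_i|$.

**4.2 Lemma.** *Suppose the $(k,N)$-sweep of $\phi$ forms $L_n$, and $\psi$ agrees with $\phi$ through period $N$. Then, for every strongly optimal strategy $\pi$ of $\psi$,*

$$L_n=\operatorname{span}\{x_{n,j}(\pi):n\le j\le k\}.\tag{4.1}$$

*Hence $\dim L_n\le\operatorname{rank}\psi^{(n)}$. If equality holds, then $v_n(\psi)\in L_n$.*

**Proof.** By Lemma 2.1, $\pi_j\in\Omega_j^N$ for $j\le k$. Since $x_{j,j}(\pi)=r_j(\pi_j)$ and $x_{j,l}(\pi)=P_j(\pi_j)x_{j+1,l}(\pi)$ for $l>j$, downward induction gives (4.1). Choose $\pi$ so that its tail from period $n$ attains the rank of $\psi^{(n)}$. The span of its entire stream from period $n$ contains $L_n$, which gives the inequality. If the dimensions are equal, the two spaces coincide, and (2.2) gives $v_n(\psi)\in L_n$. $\square$

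**4.3 Lemma.** *If $\phi$ is rigid, then for each $k$ and all large $N$, every period of the $(k,N)$-sweep passes.*

**Proof.** Take $N$ so large that $\Omega_j^N=\Omega_j(\phi)$ for all $j\le k$, and fix a strongly optimal $\pi$. Suppose $L_{j+1}$ has been formed. Replacing $\pi_j$ by any $d\in\Omega_j^N$ gives another strongly optimal strategy. By rigidity, neither $r_j(d)$ nor any of the vectors $P_j(d)x_{j+1,l}(\pi)$, $l>j$, depends on $d$. By (4.1), period $j$ passes. $\square$

## 5. Existence and Discovery of Forecast Horizons

Our algorithm reads data until some subspace $L_n$ has the largest dimension the class allows. No continuation can then move $v_n$ out of that subspace. Arithmetic and comparisons are assumed to be exact.

### RANK ALGORITHM

The inputs are $\alpha$, an integer $0\le m\le s$, and a forecast $\phi$, which is read one period at a time.

**INITIALIZE:** Set $N=1$.

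**ITERATE:** Compute the sets $\Omega_j^N$, and perform the $(k,N)$-sweep for each $1\le k\le N$.

**TERMINATE:** If in some sweep all periods pass and $\dim L_n\ge m$ for some $2\le n\le k+1$, stop and return $N$ and $\Omega_1^N$. Otherwise increase $N$ by one and iterate.

**5.1 Theorem.** *(i) Let $\Phi$ be a class of rank at most $m$, and let $\phi\in\Phi$. If the Rank Algorithm stops at $N$, then*

$$\Omega_1(\psi)=\Omega_1^N\quad\text{for all }\psi\in\Phi^N(\phi).$$

*In particular, $N$ is a forecast horizon.*

*(ii) If $\phi$ is rigid and $\operatorname{rank}\phi^{(n)}\ge m$ for some $n\ge2$, then the algorithm stops.*

**Proof.** (i) Let $\psi\in\Phi^N(\phi)$, and take the sweep and the period $n$ which caused termination. Since $\psi^{(n)}\in\Phi$, Lemma 4.2 gives

$$m\le\dim L_n\le\operatorname{rank}\psi^{(n)}\le m.$$

Hence $v_n(\psi)\in L_n$. Suppose $j<n$ and $v_{j+1}(\psi)\in L_{j+1}$. Taking $d\in\Omega_j(\psi)\subseteq\Omega_j^N$, we obtain

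$$v_j(\psi)=r_j(d)+\alpha P_j(d)v_{j+1}(\psi)\in L_j.$$

By induction, $v_2(\psi)\in L_2$. Since period 1 passes, the vector $r_1(d)+\alpha P_1(d)v_2(\psi)$ is the same for all $d\in\Omega_1^N$. This set contains the non-empty set $\Omega_1(\psi)$, so all its members are optimal for $\psi$.

(ii) Fix a strongly optimal $\pi$. Choose $k\ge n$ so that $x_{n,n}(\pi),\dots,x_{n,k}(\pi)$ span at least $m$ dimensions. By Lemma 4.3 and (4.1), the $(k,N)$-sweep meets the stopping condition for all large $N$. $\square$

Our first consequence involves no probability. Let

$$\Phi_m=\{\psi:\operatorname{rank}\psi^{(j)}\le m\text{ for all }j\ge1\}.$$

By Lemma 4.1, these are closed classes, with $\Phi_0\subseteq\dots\subseteq\Phi_s=\Theta^\infty$.

**5.2 Theorem.** *Let $\phi$ be any forecast, let $\alpha$ lie outside the countable set $Z(\phi)$, and put $m=\limsup_n\operatorname{rank}\phi^{(n)}$. Then there is an $n_0$ such that, for every $n\ge n_0$, the Rank Algorithm applied to $\phi^{(n)}$ stops and returns $\Omega_n(\phi)$. Moreover, each such $\phi^{(n)}$ is well-posed in $\Phi_m$, which contains the closure of $\{\phi^{(j)}:j\ge n_0\}$.*

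**Proof.** By Theorem 3.1, we may choose $n_0$ so that every $\phi^{(n)}$ with $n\ge n_0$ is rigid and has rank at most $m$. These forecasts belong to $\Phi_m$, and infinitely many have rank exactly $m$. Apply both parts of Theorem 5.1. $\square$

Thus one of $s+1$ fixed algorithms recovers all but finitely many of the optimal policies, each from finite data.

**5.3 Corollary.** *Let $F\subseteq\Theta$ be finite. There is a countable set of discount factors, depending only on $F$, outside which the following holds. If $\phi\in F^\infty$ contains every finite word over $F$, then $\phi^{(n)}$ is well-posed in $F^\infty$ for all large $n$.*

**Proof.** Only countably many polynomials $h_\kappa(\phi;\cdot)$ arise from $\phi\in F^\infty$, so the union of the sets $Z(\phi)$ is countable. Take $\alpha$ outside it, and let $m$ be as in Theorem 5.2. Every word occurs in $\phi$ infinitely often, so $\{\phi^{(j)}:j\ge n_0\}$ is dense in $F^\infty$. Hence $F^\infty\subseteq\Phi_m$. $\square$

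We come to the main result. The support of a stationary law is a closed class of probability one. If the period forecasts are independent with a common distribution whose support is $F$, this class is $F^\infty$.

**5.4 Theorem.** *Let $\mu$ be a stationary ergodic law on $\Theta^\infty$, with support $\Phi$. Let $\alpha$ lie outside the countable set $E(\mu)$. Then $\mu$-almost every forecast is well-posed in $\Phi$.*

*More precisely, let $m=\operatorname{rank}\Phi$. For almost every $\phi$ and every $n\ge1$, the Rank Algorithm applied to $\phi^{(n)}$ stops at a forecast horizon and returns $\Omega_n(\phi)$.*

**Proof.** The set $E(\mu)$ is countable by Theorem 3.2. Since $\alpha\notin E(\mu)$, almost every $\phi$ is rigid, and then so are all its tails. By Lemma 4.1, the set $\{\psi:\operatorname{rank}\psi\ge m\}$ is open. It meets the support, so it has positive probability. By ergodicity, it almost surely contains $\phi^{(n)}$ for infinitely many $n$. Apply Theorem 5.1 to each tail of $\phi$. $\square$

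By Theorem 3.2, this covers every transcendental discount factor when the data are rational. With independent price levels as in Theorem 3.2(iii), it covers every discount factor.

We do not claim that $\operatorname{rank}\Phi$ can be computed from a description of $\Phi$, and we give no bound on the length of the horizon. A planner who knows nothing about the law can, however, learn the rank from the data. Let $m_t$ be the largest dimension of a subspace formed in any $(k,N)$-sweep of $\phi$ with $k\le N\le t$.

**5.5 Corollary.** *Under the hypotheses of Theorem 5.4, apply the Rank Algorithm in each period $t$ to $\phi^{(t)}$, with the integer $m_t$. Almost surely it stops for every $t$, and returns $\Omega_t(\phi)$ for all but finitely many $t$.*

**Proof.** By Lemma 4.2, $m_t\le m$ for all $t$. So the algorithm stops no later than it would with $m$. Since the algorithm with $m$ almost surely stops on $\phi$, we have $m_t=m$ for all large $t$. $\square$

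## 6. Rational Discount Factors

For rational data, Theorem 5.4 could exclude every rational discount factor. We treat these by a different argument, which does not pass through rigidity.

**6.1 Theorem.** *Let $F\subseteq\Theta$ be finite with rational entries, and let $q$ be a common denominator of its transition probabilities. Under $\mu$, let the period forecasts be independent and identically distributed, with support $F$. Let $\alpha$ be rational, and suppose its denominator in lowest terms is divisible by a prime power greater than $q^s$. Then almost every forecast is well-posed in $F^\infty$. Moreover, some algorithm, depending only on $F$ and $\alpha$, stops almost surely and stops only at forecast horizons.*

The condition excludes only those $\alpha$ whose denominators divide $\operatorname{lcm}(1,\dots,q^s)$, and these are finite in number. For deterministic transitions we have $q=1$, so no rational discount factor is excluded.

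Throughout this section, forecasts lie in $F^\infty$ and $v=v_1$. For a non-empty word $u$ over $F$, let $|u|$ be its length, $u\psi$ its concatenation with $\psi$, and $[u]$ the set of forecasts beginning with $u$. If $|u|=n$ and $\pi\in D^n$, the affine map

$$g(y)=\sum_{k=1}^n\alpha^{k-1}x_{1,k}(\pi)+\alpha^nQ_{1,n+1}(\pi)y,$$

computed from the data $u$, is called a *branch* of $u$. It is *valid at* $\psi$ if $v(u\psi)=g(v(\psi))$. Each branch is valid on a closed set. By (2.2), these finitely many sets cover $F^\infty$.

A *flat* is a non-empty affine subspace of $\mathbb R^s$ defined by rational equations. For non-empty $X\subseteq\mathbb R^s$, let $H(X)$ be the smallest flat containing $X$. Rational affine maps carry flats to flats, and non-empty inverse images of flats are flats. Therefore

$$H(gX)=gH(X)\quad\text{for every branch }g.\tag{6.1}$$

Write $H(\psi)=H(\{v(\psi)\})$ and $H[u]=H(v([u]))$. Choose a word $w$ minimizing $\dim H[w]$, and put $A=H[w]$. Call a word *marked* if it begins with $w$. By minimality, $H[u]=A$ for every marked $u$.

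Our aim is to find a marked word after which $v$ almost surely satisfies no rational affine equations except those of $A$. Let $p$ be the prime in the hypothesis, let $|\cdot|_p$ be the $p$-adic absolute value, and put $\|y\|_p=\max_i|y_i|_p$ for $y\in\mathbb Q^s$. The hypothesis says that

$$\lambda=|\alpha|_p/q^s>1.$$

**6.2 Lemma.** *Let $u$ be marked and $\psi\in[w]$. Then some branch $g$ of $u$ is valid at $\psi$ and satisfies*

$$\|g(y)-g(z)\|_p\ge\lambda\|y-z\|_p\quad\text{for all }y,z\in A\cap\mathbb Q^s.$$

**Proof.** If finitely many closed sets cover a non-empty open set, one of them contains a non-empty open part of it. So every neighborhood of $\psi$ contains a set $[w']$, with $w'$ marked, on which a single branch of $u$ is valid. One branch $g$ occurs in this way for arbitrarily small neighborhoods, and is therefore valid at $\psi$. For a corresponding $w'$, (6.1) gives

$$gA=gH[w']=H[uw']=A.$$

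Let $n=|u|$, write the linear part of $g$ as $\alpha^nQ$, and put $U=A-A$. Then $QU=U$. We may assume $U\ne\{0\}$. A basis of the lattice $U\cap\mathbb Z^s$ extends to a basis of $\mathbb Z^s$. Hence $\|\cdot\|_p$ on $U\cap\mathbb Q^s$ may be computed from coordinates in that basis.

In those coordinates, $q^nQ$ acts on $U$ by a non-singular integer matrix $B$. The eigenvalues of the stochastic matrix $Q$ have modulus at most one. So $1\le|\det B|\le q^{ns}$, and thus $|\det B|_p\ge q^{-ns}$. Since the adjugate of $B$ has integer entries, every $y\in U\cap\mathbb Q^s$ satisfies

$$\|Qy\|_p\ge\|q^nQy\|_p\ge|\det B|_p\|y\|_p\ge q^{-ns}\|y\|_p.$$

Consequently $\|\alpha^nQy\|_p\ge\lambda^n\|y\|_p\ge\lambda\|y\|_p$. $\square$

**6.3 Lemma.** *Let $u$ be marked and put $z=v(uuu\cdots)$. Then $z$ is a rational point of $A$, and there is a $k_0\ge1$ such that $z\in H(\psi)$ for almost every $\psi\in[u^{k_0}]$.*

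**Proof.** We have $z\in A$ because $u$ is marked. A branch of $u$ valid at $uuu\cdots$ is a rational affine contraction fixing $z$, so $z$ is rational. Define

$$\delta(\psi)=\inf\{\|y-z\|_p:\ y\in H(\psi)\cap\mathbb Q^s\}.$$

This is finite, and it is measurable because there are countably many flats. Rational affine functions are $p$-adically continuous, so $\delta(\psi)=0$ if and only if $z\in H(\psi)$.

Let $u'$ be marked, let $\psi\in[w]$, and take the branch $g$ of $u'$ given by Lemma 6.2. By (6.1), $H(u'\psi)=gH(\psi)$. Each rational point of this flat is the image of a rational point of $H(\psi)\subseteq A$. Hence

$$\delta(u'\psi)\ge\lambda\delta(\psi)-\|g(z)-z\|_p.\tag{6.2}$$

The map $g$ is a composition of $|u'|$ maps from a fixed finite set of rational affine maps. So $\|g(z)-z\|_p\le c^{|u'|}$, for a constant $c\ge1$ independent of $u'$ and $g$.

*Step 1: $\delta$ is essentially bounded on $[u]$.* Let $\nu=\mu(\,\cdot\mid[u])$. Cut a forecast with law $\nu$ into consecutive blocks of length $|u|$. Its *return word* is the initial segment preceding the second block equal to $u$. The return word is marked and has finite mean length. The rest of the forecast is independent of it and again has law $\nu$.

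Let $\psi^0$ have law $\nu$. Let $u_1,u_2,\dots$ be independent copies of the return word, independent also of $\psi^0$, and put $\psi^j=u_j\psi^{j-1}$. Every $\psi^j$ has law $\nu$. Iterating (6.2) gives

$$\delta(\psi^j)\ge\lambda^j\big(\delta(\psi^0)-Y\big),\qquad Y=\sum_{l=1}^\infty\lambda^{-l}c^{|u_l|}.$$

Almost surely $|u_l|/l\to0$, so $Y$ is finite. A sequence of identically distributed finite random variables cannot tend to infinity with positive probability. Therefore $\delta(\psi^0)\le Y$ almost surely. Choose $K$ such that $Y\le K$ has positive probability. Since $Y$ and $\psi^0$ are independent, $\delta(\psi^0)\le K$ almost surely.

*Step 2: $\delta$ vanishes near $uuu\cdots$.* Branches are valid on closed sets. So we may choose $k_0\ge1$ such that every branch of $u$ which is valid somewhere in $[u^{k_0}]$ is valid at $uuu\cdots$, and thus fixes $z$. For $\psi\in[u^{k_0}]$, all the forecasts $u^k\psi$ lie in $[u^{k_0}]$, and (6.2) gives

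$$\delta(u^k\psi)\ge\lambda^k\delta(\psi),\qquad k\ge1.$$

By independence, $\mu(u^kX)=\mu([u])^k\mu(X)$ for every measurable set $X$ of forecasts. So Step 1 shows that, for almost every $\psi$, the left side is at most $K$ for all $k$. Hence $\delta(\psi)=0$ for almost every $\psi\in[u^{k_0}]$. $\square$

**Proof of Theorem 6.1.** Suppose that $w'$ is marked, and that affinely independent rational points $z_1,\dots,z_j\in A$ lie in $H(\psi)$ for almost every $\psi\in[w']$. We may start with $w'=w$ and $j=0$. Let $A'$ be the affine hull of these points, empty if $j=0$.

If $A'\ne A$, then some $\psi\in[w']$ has $v(\psi)\notin A'$, because $H[w']=A$. By continuity, a sufficiently long initial word $u$ of $\psi$ extends $w'$ and satisfies $v(uuu\cdots)\notin A'$. By Lemma 6.3, we may adjoin this point as $z_{j+1}$ and replace $w'$ by $u^{k_0}$. After $\dim A+1$ steps, we have a marked word $w^*$ such that $H(\psi)=A$ for almost every $\psi\in[w^*]$.

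The word $w^*$ almost surely occurs infinitely often. So, for almost every $\phi$, there is an $n\ge1$ with

$$\phi^{(n+1)}\in[w]\quad\text{and}\quad H(\phi^{(n+1)})=A.\tag{6.3}$$

Consider the following rule, which uses only the finite objects $w$ and $A$. Stop at $N$ if, for some $1\le n\le N-|w|$,

(a) the word $w$ occupies periods $n+1,\dots,n+|w|$, and

(b) all branches of $\phi_1\cdots\phi_n$ with $\pi\in\Omega_1^N\times\dots\times\Omega_n^N$ coincide on $A$.

To see that the rule stops, take $n$ as in (6.3). Let $N\ge n+|w|$ be so large that $\Omega_j^N=\Omega_j(\phi)$ for $j\le n$. By (2.2), all branches in (b) send $v_{n+1}(\phi)$ to $v_1(\phi)$. The set on which they coincide is thus a flat containing $v_{n+1}(\phi)$. By (6.3) it contains $A$.

Conversely, suppose the rule stops at $N$, and let $\psi\in F^\infty$ agree with $\phi$ through period $N$. By (a), $v_{n+1}(\psi)\in A$. By Lemma 2.1(i) and (2.2), one of the branches in (b) sends this vector to $v_1(\psi)$. Hence all of them do. For any $\pi$ in (b), we then have

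$$v_1(\psi)=r_1(\pi_1)+\alpha P_1(\pi_1)y,$$

where $y$ is the value from period 2 of using $\pi_2,\dots,\pi_n$ and continuing optimally. Since $y\le v_2(\psi)$, it follows that $\pi_1\in\Omega_1(\psi)$. Thus $\Omega_1(\psi)=\Omega_1^N$, and $N$ is a forecast horizon. $\square$

**Remark.** For the laws of Theorem 6.1, our results leave undecided the irrational algebraic discount factors and finitely many rational ones. We do not know whether any of them is exceptional.

## 7. Application to Asset Selling

In the asset selling model of Cheevaprawatdomrong et al (2007), a seller accepts or rejects a sequence of independent offers. We can allow much more. Suppose there are finitely many markets and possible offers. A seller who rejects an offer pays a bounded holding cost and selects a market for the next period. The distribution of the next offer may depend on the period, on the market selected, and on the current market and offer.

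Transitions now depend on the current state, which the earlier theory excludes. No ordering of the markets is assumed, and several markets may be tied at every discount factor. After rescaling rewards, Theorem 5.4 applies directly.

**7.1 Corollary.** *Suppose the offer distributions and holding costs follow a stationary ergodic law. Then, for all but countably many discount factors, almost every instance is well-posed in the support of that law, and the Rank Algorithm, given the rank of the support, solves it.*

Our last result shows that the exceptional discount factors are needed even for a single choice between selling and keeping an asset.

**7.2 Theorem.** *For every countable set $E\subset(0,1)$, there is a stationary ergodic law on three-state forecasts with the following property. At each $\alpha\in E$, the forecast fails with positive probability to be well-posed in the support of the law.*

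**Proof.** States 2 and 3 are absorbing, have one decision each, and pay $y_n$ and $0$ respectively in period $n$. In state 1, the owner may *keep* the asset, receiving $y_n$ and moving to state 2, or *sell* it, receiving $c_n$ and moving to state 3. In period 1, the advantage of keeping is

$$\sum_{n\ge1}\alpha^{n-1}y_n-c_1.\tag{7.1}$$

Enlarging $E$ if necessary, list it as an infinite sequence $\alpha_1,\alpha_2,\dots$. Let $R_k(t)$ be the remainder of $t^{2k+2}$ on division by $(t-1)\prod_{i\le k}(t-\alpha_i)$, so that $\deg R_k\le k$. Put

$$b_k(t)=(-1)^k\varepsilon_k\big(t^{2k+2}-R_k(t)\big),$$

with $\varepsilon_k>0$ so small that the absolute values of the coefficients sum to at most $2^{-k}$. Then $b_k$ vanishes at $1,\alpha_1,\dots,\alpha_k$, and has no terms of degrees $k+1,\dots,2k+1$.

Choose distinct primes $T_k>2^k(3k+3)$. Let $\beta_k$ be the $T_k$-periodic sequence whose value at $j$, for $0\le j<T_k$, is the coefficient of $t^j$ in $b_k$. Let the phases $\tau_k$ be independent and uniform on $\{0,\dots,T_k-1\}$, and put

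$$y_n=\sum_{k\ge1}\beta_k(\tau_k+n-1),\qquad X_k(\alpha,\tau)=\sum_{j\ge0}\alpha^j\beta_k(\tau+j).$$

Then $|y_n|\le1$, and (7.1) equals $\sum_kX_k(\alpha,\tau_k)-c_1$. Because $b_k(1)=0$, every sum of consecutive terms of $\beta_k$ has absolute value at most $2^{-k}$. Summation by parts gives $|X_k|\le2^{-k}$. If $k\ge i$, each complete copy of the coefficients of $b_k$ contributes zero at $\alpha_i$. Therefore

$$X_k(\alpha_i,\tau)=0\ \text{ for }2k+2<\tau<T_k,\qquad X_k(\alpha_i,k+1)=(-1)^k\varepsilon_k\alpha_i^{k+1}.\tag{7.2}$$

Let $\Gamma\subseteq[-1,1]$ be the countable set of all possible values of the sums $\sum_{k<i}X_k(\alpha_i,\tau_k)$, $i\ge1$. Let the $c_n$ be independent of one another and of the phases, with a common distribution on $\Gamma$ giving positive mass to every point.

By the Chinese remainder theorem, adding one to every phase is an ergodic rotation of $\prod_k\mathbb Z/T_k\mathbb Z$. Its product with the mixing shift on $(c_n)$ is ergodic. Hence the law of the forecast is stationary and ergodic. The forecast depends continuously on $((\tau_k),(c_n))$, whose law has full support in the product of the discrete coordinate spaces. So every choice of phases and prices gives a forecast in the support.

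Fix $i$, and consider the event

$$2k+2<\tau_k\le T_k-k\ \text{ for all }k\ge i,\qquad c_1=\sum_{k<i}X_k(\alpha_i,\tau_k).$$

It has positive probability, since $\sum_k(3k+2)/T_k<1$. On this event, (7.2) shows that the advantage (7.1) vanishes at $\alpha_i$.

Given $N$, take any $k\ge\max(i,N)$ and replace $\tau_k$ by $k+1$. The sequence $\beta_k$ contributes zero to $y_1,\dots,y_N$ both before and after this change, so the first $N$ periods are unaltered. By (7.2), the advantage becomes $(-1)^k\varepsilon_k\alpha_i^{k+1}$. Thus keeping is uniquely optimal when $k$ is even, and selling is uniquely optimal when $k$ is odd. Hence no $N$ is a forecast horizon. $\square$

## REFERENCES

1. Bean, J. C., Hopp, W. J. and Duenyas, I., *A Stopping Rule for Forecast Horizons in Nonhomogeneous Markov Decision Processes*, Operations Research **40** (1992), 1188-1199.
2. Bean, J. C. and Smith, R. L., *Conditions for the Existence of Planning Horizons*, Mathematics of Operations Research **9** (1984), 391-401.
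3. Bès, C. and Lasserre, J. B., *An On-Line Procedure in Discounted Infinite-Horizon Stochastic Optimal Control*, Journal of Optimization Theory and Applications **50** (1986), 61-67.
4. Bès, C. and Sethi, S., *Concepts of Forecast and Decision Horizons: Applications to Dynamic Stochastic Optimization Problems*, Mathematics of Operations Research **13** (1988), 295-310.
5. Chand, S., Hsu, V. and Sethi, S., *Forecast, Solution, and Rolling Horizons in Operations Management Problems: A Classified Bibliography*, Manufacturing & Service Operations Management **4** (2002), 25-43.
6. Cheevaprawatdomrong, T., Schochetman, I. E., Smith, R. L. and Garcia, A., *Solution and Forecast Horizons for Infinite-Horizon Nonhomogeneous Markov Decision Processes*, Mathematics of Operations Research **32** (2007), 51-72.
7. Hernández-Lerma, O. and Lasserre, J. B., *A Forecast Horizon and a Stopping Rule for General Markov Decision Processes*, Journal of Mathematical Analysis and Applications **132** (1988), 388-400.
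8. Hopp, W. J., *Identifying Forecast Horizons in Nonhomogeneous Markov Decision Processes*, Operations Research **37** (1989), 339-343.
9. Lortz, T. D., Dolinskaya, I. S., Ghate, A. and Smith, R. L., *Solvability in Infinite Horizon Optimization*, Operations Research Letters **43** (2015), 498-503.
10. Neustroev, G., de Weerdt, M. and Verzijlbergh, R., *Discovery of Optimal Solution Horizons in Non-Stationary Markov Decision Processes with Unbounded Rewards*, Proceedings of the Twenty-Ninth International Conference on Automated Planning and Scheduling (2019).
11. Ryan, S. M. and Bean, J. C., *Degeneracy in Infinite Horizon Optimization*, Mathematical Programming **43** (1989), 305-316.
12. Schützenberger, M. P., *On the Definition of a Family of Automata*, Information and Control **4** (1961), 245-270.
13. Tits, J., *Free Subgroups in Linear Groups*, Journal of Algebra **20** (1972), 250-270.
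14. Tzeng, W.-G., *A Polynomial-Time Algorithm for the Equivalence of Probabilistic Automata*, SIAM Journal on Computing **21** (1992), 216-227.
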